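\documentclass{article}
\usepackage{geometry, amsmath, amsfonts, amsthm, amssymb, enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand*{\sigmam}{\sigma_{-}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Z}{\mathbb{Z}}

\title{A one-sided inverse problem for the collapsing sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dillon showed that a partial matrix has a completion with a given balanced collapsing sum exactly when it satisfies one equation, with coefficients $\pm1$, for each cycle of a bipartite graph. We measure how much of this simplicity is lost when the sum is bounded on one side instead of prescribed, which is the completion problem for Monge matrices. Consider $n\times n$ partial matrices with at most $N$ specified entries, where $N\le n^2$ is large. In the worst case, the coefficients of the conditions for a real completion and the denominators needed to complete integer data both have size
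\[ 2^{\Theta\left(N\log\log\left(4\min\{N,\,n^2/N\}\right)\right)}. \]
As a consequence, for some $n\times n$ patterns, polynomial conditions that characterize totally positive completability must have degree $2^{\Omega(n^2)}$. We also show that Monge completion over the integers is NP-complete.
\end{abstract}

\section{Introduction}

The \textit{balanced collapsing sum} sends an $n\times n$ matrix $C$ to the $(n-1)\times(n-1)$ matrix with entries
\[ \sigmam(C)_{i,j}=c_{i,j}-c_{i+1,j}-c_{i,j+1}+c_{i+1,j+1}. \]
Dillon \cite{dillon} treated it as a tomographic projection and solved the corresponding completion problem. A \textit{partial matrix} $A$ has entries at a set $S\subseteq[n]^2$ of positions, called its \textit{pattern}, and is blank elsewhere. A \textit{completion} of $A$ is a matrix that agrees with it on $S$. The pattern is the edge set of a bipartite graph $H_A$ on the rows and columns. Given $B$, let $\widetilde B$ be any matrix with $\sigmam(\widetilde B)=B$. Dillon proved that, over any abelian group, $A$ has a completion $C$ with $\sigmam(C)=B$ if and only if the entries of $A-\widetilde B$ have alternating sum zero around every cycle of $H_A$.

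This criterion has two attractive features. Its coefficients are $\pm1$. It is also the same for every group, so integer data with a real completion have an integer completion.

Since the criterion is exact, it can be improved only by widening its scope, and Dillon's paper suggests a direction. As he observes, $\sigmam(C)\le0$ and $\sigmam(C)\ge0$ define the \textit{Monge} and \textit{anti-Monge} matrices of combinatorial optimization \cite{bkr}. It is therefore natural to ask for a completion with $\sigmam(C)\ge B$. Subtracting $\widetilde B$ reduces this to the case $B=0$, which is the problem of anti-Monge completion.\footnote{Negating all matrices gives the same results for Monge completions.}

\begin{question}\label{q:main}
How large must the coefficients be in a criterion for anti-Monge completion? If an integer partial matrix has an anti-Monge completion, how large a denominator may be needed?
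\end{question}

Some patterns cause no difficulty: Gawrychowski, Mozes, and Weimann \cite{gmw} show how to fill in a partial Monge matrix whose specified entries are contiguous in each row and column. General patterns have been studied in multiplicative form. A matrix with positive entries is $\mathrm{TP}_2$ if its $2\times2$ minors are positive, and \textit{totally positive} if all of its minors are; see \cite{fj} for the associated completion problems. By taking logarithms, Nasserasr \cite{nasserasr} showed that for each pattern, $\mathrm{TP}_2$-completability is described by finitely many polynomial inequalities, whose exponents are the generators of a rational cone. The first half of Question~\ref{q:main} asks how large these exponents can be. We know of no earlier estimate of their growth.

To state the answer, let $\mathcal C_S\subseteq\R^S$ be the set of real partial matrices with pattern $S$ that have an anti-Monge completion. It is a coordinate projection of the anti-Monge cone, so it is a full-dimensional rational polyhedral cone. Each facet has a unique inequality $\sum_{s\in S}w_sa_s\ge0$ whose coefficients are integers with greatest common divisor $1$. Every finite linear description of $\mathcal C_S$ contains a positive multiple of this inequality. We study two quantities.
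\begin{itemize}
\item $W(n,N)$ is the largest $|w_s|$ over all facets of all cones $\mathcal C_S$ with $S\subseteq[n]^2$ and $|S|\le N$.
\item $D(n,N)$ is the least $D$ with the following property. If an $n\times n$ integer partial matrix with at most $N$ specified entries has a real anti-Monge completion, then it has one with entries in $\frac1d\Z$ for some positive integer $d\le D$.
\end{itemize}
For the equation $\sigmam(C)=0$, Dillon's theorem says that coefficients and denominators of size $1$ suffice. All logarithms have base $2$, and for $1\le N\le n^2$ we write
\[ \lambda=\lambda(n,N)=\log\log\big(4\min\{N,\,n^2/N\}\big)\ge1. \]

\begin{theorem}\label{thm:main}
There are absolute constants $\gamma>0$ and $N_0$ such that, whenever $N_0\le N\le n^2$,
\[ 2^{\gamma N\lambda}\le W(n,N)\le 2^{12N\lambda}
\qquad\text{and}\qquad
2^{\gamma N\lambda}\le D(n,N)\le 2^{12N\lambda}. \]
\end{theorem}

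In particular, both quantities are $2^{\Theta(N\log\log N)}$ when the dimension is unrestricted, and $2^{\Theta(n^2)}$ when the number of entries is unrestricted. The two lower bounds come from a single example. Here and below, $\gamma$ and $N_0$ are the same constants.

\begin{theorem}\label{thm:example}
If $N_0\le N\le n^2$, then there are an integer $q\ge2^{\gamma N\lambda}$, an $n\times n$ partial matrix $A$, and a blank position $\beta$ of $A$ with the following properties. The matrix $A$ has fewer than $N$ specified entries, all of them integers of absolute value at most $N^3$. It has a real anti-Monge completion, and every such completion has the entry $1/q$ at $\beta$.
\end{theorem}

The bound on the coefficients carries over to total positivity, even if arbitrary polynomial conditions are allowed.

\begin{corollary}\label{cor:tp}
If $N_0\le N\le n^2$, then there is a pattern $S\subseteq[n]^2$ with $|S|\le N$ for which the following holds. Suppose that a finite Boolean combination of polynomial inequalities in the specified entries characterizes the positive partial matrices with pattern $S$ that have a totally positive completion. Then one of the polynomials has degree at least $2^{\gamma N\lambda}$. The same is true for $\mathrm{TP}_2$ completions.
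\end{corollary}

Over $\R$, anti-Monge completion is still a linear program. Our construction shows along the way that the integer problem is hard.

\begin{theorem}\label{thm:np}
Deciding whether an integer partial matrix $A$ has an integer anti-Monge completion is NP-complete, even if every specified entry is $0$ or $1$ and $H_A$ is a disjoint union of $4$-cycles.
\end{theorem}

The order of the rows and columns is fixed here, unlike in the recognition problem for permuted incomplete Monge matrices studied in \cite{drw}.

The main point of Theorem~\ref{thm:main} is the factor $\lambda$. Linear systems can be encoded in other tomographic problems, as De Loera and Onn \cite{do} did for three-way tables. However, a system with $O(N)$ nonzero coefficients, all bounded integers, can force denominators of size only $2^{O(N)}$, by Hadamard's inequality. At the other extreme, Alon and V\~u \cite{av} showed that inverses of $N\times N$ zero-one matrices can have entries of size $2^{\Theta(N\log N)}$. Our problem is governed by incidence matrices of points and axis-parallel rectangles, and it falls strictly between the two.

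The closest earlier result is Chazelle's $\Omega(N\log\log N)$ lower bound for off-line range searching \cite{chazelle97}, which rests on such matrices having many large singular values. This gives large determinants, but a large determinant need not give a large denominator, as a scalar matrix shows. We instead find an exact identity that multiplies $r=h^h$ separate numbers by $h$ using only $O(r)$ points and rectangles. Feeding each product back as the next input then multiplies one number by $h^r$.

Section~\ref{sec:boxes} proves the identity, Section~\ref{sec:forced} turns it into a partial matrix, and Section~\ref{sec:upper} proves the upper bounds and finishes the proofs.

\section{Linear systems of box sums}\label{sec:boxes}

We call the indices of an $n\times n$ matrix $C$ \textit{positions} and those of $\sigmam(C)$ \textit{cells}. The cell $(i,j)$ should be pictured between rows $i,i+1$ and columns $j,j+1$. A \textit{box} is a set of cells
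\[ R=\{i,\dots,i'-1\}\times\{j,\dots,j'-1\},\qquad i<i',\quad j<j'. \]
Its \textit{corners} are the positions $(i,j)$, $(i',j)$, $(i,j')$, and $(i',j')$; the last is the \textit{lower right} corner. The sum over a box telescopes:
\begin{equation}\label{eq:box}
\sum_{\zeta\in R}\sigmam(C)_\zeta=c_{i,j}-c_{i',j}-c_{i,j'}+c_{i',j'}.
\end{equation}
Specifying four corners therefore prescribes a box sum. In this section we study equations of that kind by themselves.

\begin{definition}
A \textit{box matrix} is the zero-one incidence matrix of a list of boxes (the rows) and a list of cells (the columns). A zero-one matrix $M$ is a \textit{dominance matrix} if there are points $\rho_i,\pi_j\in\R^2$ such that $m_{i,j}=1$ exactly when $\pi_j\le\rho_i$ in both coordinates.
\end{definition}

Box matrices are closed under permuting rows. They are also closed under direct sums, since two configurations can be placed in disjoint squares. Every all-ones matrix is a dominance matrix, and negating the points shows that the transpose of a dominance matrix is a dominance matrix. Finally, inclusion and exclusion writes every box matrix as
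\begin{equation}\label{eq:four}
M_1-M_2-M_3+M_4
\end{equation}
with dominance matrices $M_1,\dots,M_4$.

Let $h\ge2$ and $\Gamma_d=\{0,\dots,h-1\}^d$. A \textit{line} of $\Gamma_d$ with \textit{direction} $s$ is obtained by fixing every coordinate except the $s$th. A \textit{plane} is obtained by fixing all coordinates but two. The next lemma is the digit-reversal construction familiar from range searching \cite{chazelle90}.

\begin{lemma}\label{lem:lines}
There is an injection $\phi\colon\Gamma_d\to[h^d]^2$ under which every line is the preimage of a box. In particular, the incidence matrix of the lines and points of $\Gamma_d$ is a box matrix.
\end{lemma}
\begin{proof}
Read the coordinates as digits, once in each order:
\[ \phi(p)=\Big(1+\sum_{s=1}^dp_sh^{d-s},\ \ 1+\sum_{s=1}^dp_sh^{s-1}\Big). \]
Fixing $p_1,\dots,p_{s-1}$ is equivalent to confining the first coordinate of $\phi(p)$ to an interval. Fixing $p_{s+1},\dots,p_d$ is equivalent to confining the second coordinate to an interval.
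\end{proof}

\begin{example}
For $h=2$ and $d=3$, the line $\{100,110\}$ is sent to the cells $(5,2)$ and $(7,4)$. These are the only cells of $\phi(\Gamma_3)$ in the box $\{5,\dots,8\}\times\{1,\dots,4\}$.\hfill$\lozenge$
\end{example}

We come to the identity. It is a commutation relation between up and down operators, in the spirit of Stanley's differential posets \cite{stanley}. What matters here is that all of its factors come from box matrices.

\begin{lemma}\label{lem:identity}
Let $h\ge2$ and $r=h^h$. There are signs $\varepsilon_s\in\{1,-1\}$ and dominance matrices $P_s,Q_s$, each with at most $r$ rows and at most $r$ columns, such that
\[ hI_r=\sum_{s=1}^{32}\varepsilon_sP_sQ_s. \]
\end{lemma}
\begin{proof}
The grid $\Gamma_h$ has $r$ points and $h\cdot h^{h-1}=r$ lines. Let $L$ be the incidence matrix of its lines and points.

The lines in each plane form two parallel classes of $h$ lines each. Altogether there are $h(h-1)h^{h-2}\le r$ such classes. Let $E$ be the incidence matrix of the classes (rows) and the lines (columns). Obtain $E'$ from $E$ by exchanging the two rows that belong to each plane.

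For lines $\ell$ and $\ell'$, the entry $(LL^T)_{\ell,\ell'}$ is $|\ell\cap\ell'|$. The entry $(E^TE')_{\ell,\ell'}$ is $1$ if the lines have different directions and lie in a common plane, and $0$ otherwise. Two distinct lines meet exactly when they have different directions and lie in a common plane, and then they meet once. Hence
\begin{equation}\label{eq:identity}
LL^T-E^TE'=hI_r.
\end{equation}

By Lemma~\ref{lem:lines}, $L$ is a box matrix. Deleting the $s$th coordinate identifies the lines of direction $s$ with the points of $\Gamma_{h-1}$, and the classes made of such lines with the lines of $\Gamma_{h-1}$. So $E$ is a direct sum of $h$ box matrices, and both $E$ and $E'$ are box matrices. Now expand each of the four factors in \eqref{eq:identity} using \eqref{eq:four}.
\end{proof}

A \textit{gate} is a vector equation $y=-Mx$, where $M$ is a dominance matrix and the coordinates of $x$ and $y$ are distinct real unknowns. Its \textit{size} is the number of these unknowns. Different gates of a system may share unknowns.

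\begin{lemma}\label{lem:gates}
For every system of gates of total size $k$, there are a set $Z\subseteq[2k]^2$ of at most $3k$ cells, a family $\mathcal E$ of at most $4k$ boxes in $[2k]^2$, and a distinct cell of $Z$ for each unknown, with the following property. Reading off these cells is a bijection from the matrices that are supported on $Z$ and have sum zero on every box of $\mathcal E$ to the solutions of the system. Every nonzero entry of such a matrix is, up to sign, the value of an unknown.
\end{lemma}
\begin{proof}
First consider one gate $y=-Mx$ of size $g$, with points $\pi_j$ and $\rho_i$. Increase both coordinates of every $\rho_i$ slightly, and then perturb all of the points by much less. This preserves $M$ and makes the $g$ first coordinates distinct, and likewise the second coordinates. Only their order matters, so we may assume that both sets of coordinates are $\{1,3,\dots,2g-1\}$.

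In the square $[2g]^2$, use the cell $\pi_j$ for $x_j$ and the cell $\rho_i$ for $y_i$, and add the \textit{partner} cell $\rho_i+(1,1)$. For each $i$, take two boxes. The first is the $2\times2$ box containing $\rho_i$ and its partner. It contains no other chosen cell, so it forces the partner to hold $-y_i$. The second consists of all cells $\zeta\le\rho_i$ in the square. It contains $\rho_i$ but not its partner, and for each $i'\ne i$ it contains both or neither of $\rho_{i'}$ and its partner. Its equation is therefore $(Mx)_i+y_i=0$.

Place the squares of the gates along the diagonal of $[2k]^2$. At this stage, each cell that holds an unknown is the only chosen cell in its row and in its column. Suppose that an unknown occupies the cells $\zeta_1,\dots,\zeta_f$, which lie in different squares. For each $s<f$, add a \textit{link} cell in the row of $\zeta_s$ and the column of $\zeta_{s+1}$, and take that entire row and that entire column as boxes. The link lies outside all of the squares, so it does not affect the earlier equations. The row contains only the link and $\zeta_s$, and the column contains only the link and $\zeta_{s+1}$. The two new equations thus say that $\zeta_s$ and $\zeta_{s+1}$ hold the same value and that the link holds its negative.

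Let $Z$ be the set of chosen cells, and assign to each unknown its cell $\zeta_1$. There are $k$ cells for unknowns, at most $k$ partners, and at most $k$ links. Each partner and each link accounts for two boxes.
\end{proof}

\begin{example}
For the gate $y_1=-x_1$, $y_2=-x_1-x_2$, take $\pi_1=(1,1)$, $\pi_2=(5,3)$, $\rho_1=(3,5)$, and $\rho_2=(7,7)$. The partners are $(4,6)$ and $(8,8)$. The box $[3]\times[5]$ has sum $x_1+y_1$, and the box $[7]\times[7]$ has sum $x_1+x_2+(y_1-y_1)+y_2$.\hfill$\lozenge$
\end{example}

\begin{proposition}\label{prop:system}
Let $h\ge2$ and $r=h^h$. For some $k\le163r$, there are a set $Z\subseteq[2k]^2$ of at most $3k$ cells, a family $\mathcal E$ of at most $4k$ boxes in $[2k]^2$, and cells $\zeta_{\rm in},\zeta_{\rm out}\in Z$ with the following property. The matrices supported on $Z$ with sum zero on every box of $\mathcal E$ are the multiples of a single matrix $B$. This matrix has the entry $1$ at $\zeta_{\rm in}$ and $h^{-r}$ at $\zeta_{\rm out}$, and its entries have absolute value at most $32r$.
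\end{proposition}
\begin{proof}
Take unknowns $x_0,\dots,x_r$ and write $x=(x_1,\dots,x_r)^T$. With the matrices of Lemma~\ref{lem:identity}, introduce further unknowns through the gates
\begin{align*}
y^{(s)}&=-Q_sx, & z^{(s)}&=-P_sy^{(s)} &&(1\le s\le32),\\
t_i&=-\sum_{\varepsilon_s=1}z^{(s)}_i, & x_{i-1}&=-t_i-\sum_{\varepsilon_s=-1}z^{(s)}_i &&(1\le i\le r).
\end{align*}
Their total size is at most $64\cdot2r+35r=163r$. The first three families express the further unknowns in terms of $x$. The last then says that
\[ x_{i-1}=\Big(\sum_s\varepsilon_sP_sQ_sx\Big)_i=hx_i\qquad(1\le i\le r). \]
So the solutions are the multiples of the one with $x_i=h^{-i}$. In that solution $x_1+\dots+x_r\le1$, which gives $|y^{(s)}_i|\le1$, $|z^{(s)}_i|\le r$, and $|t_i|\le32r$. Apply Lemma~\ref{lem:gates}, and let $\zeta_{\rm in}$ and $\zeta_{\rm out}$ be the cells of $x_0$ and $x_r$.
\end{proof}

\section{Partial matrices with a forced entry}\label{sec:forced}

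We use two facts from \cite[Section 2]{dillon}. The kernel of $\sigmam$ consists of the \textit{sum matrices}, those with entries $u_i+v_j$. And every matrix $B$ has the preimage $B^+$ given by $b^+_{p,p'}=\sum_{i<p,\,j<p'}b_{i,j}$.

If boxes have corners in common rows or columns, then specifying their corners can prescribe more than their sums. The next lemma moves them apart.

\begin{lemma}\label{lem:spread}
Let $R_1,\dots,R_k$ be boxes in $[m]^2$, and let $n=4m+2k+4$. There are an injection $\iota\colon[m]^2\to[n-1]^2$, boxes $R_1',\dots,R_k'$ in $[n-1]^2$, and $2m+2$ further boxes in $[n-1]^2$, called \emph{walls}, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every row and every column of $[n]^2$ contains corners of exactly one of these $k+2m+2$ boxes.
\item No wall meets the image of $\iota$, and the set of cells of $R_s'$ outside the walls is $\iota(R_s)$.
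\item For every real $m\times m$ matrix $B$, there is an $n\times n$ matrix $Y$ such that $\sigmam(Y)_{\iota(\zeta)}=b_\zeta$ for all $\zeta$, the other entries of $\sigmam(Y)$ are zero, and $Y$ vanishes at every corner of these boxes except possibly the lower right ones. The entries of $Y$ have absolute value at most $4\sum_\zeta|b_\zeta|$, and they are integers if those of $B$ are.
\end{enumerate}
\end{lemma}
\begin{proof}
The corners of the given boxes lie in $[m+1]^2$. Replace row $i$ of this square by a \textit{band} of consecutive rows: a first row, one row reserved for each $R_s$ that has corners in row $i$, and a last row. Add $m+1$ margin rows above the bands and $m+1$ below them. This gives $n$ rows. Treat the columns in the same way.

Let $R_s'$ be the box whose corners lie in the rows and columns reserved for $R_s$. The $i$th horizontal wall has its corners in the first and last rows of band $i$ and in the $i$th margin column on each side. Define the vertical walls symmetrically. This proves (i). Let $\iota(i,j)$ be the cell between row bands $i,i+1$ and column bands $j,j+1$. It lies in no wall, and it lies in $R_s'$ exactly when $(i,j)\in R_s$. Every other cell of $R_s'$ lies within a row band or a column band, and hence in a wall. This proves (ii).

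For (iii), let $F$ be the required value of $\sigmam(Y)$, and set $y_{i,j}=f^+_{i,j}+u_i+v_j$. For a box with corners in rows $i<i'$ and columns $j<j'$, choose
\[ u_i=0,\qquad u_{i'}=f^+_{i,j}-f^+_{i',j},\qquad v_j=-f^+_{i,j},\qquad v_{j'}=-f^+_{i,j'}. \]
By (i), this defines each $u_i$ and $v_j$ exactly once. Three corners of each box now vanish, and the remaining claims follow from these formulas.
\end{proof}

This is already enough for the hardness result.

\begin{proof}[Proof of Theorem~\ref{thm:np}]
The problem is an instance of integer programming feasibility, so it is in NP. Colbourn \cite{colbourn} proved that deciding whether a partial Latin square can be completed is NP-complete. A Latin square of order $h$ is the same as a function from $\Gamma_3$ to the nonnegative integers that has sum $1$ on every line. A partial Latin square requires the value $1$ at certain points.

Using Lemma~\ref{lem:lines}, take the following boxes in $[h^3]^2$: one for each line, with target $1$; the single cell $\phi(p)$ for each required point $p$, with target $1$; and each single cell outside $\phi(\Gamma_3)$, with target $0$. The partial Latin square can be completed if and only if some nonnegative integer matrix $B$ has these box sums.

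Apply Lemma~\ref{lem:spread} and give the walls target $0$. Let $A$ have the target at the lower right corner of each new box and $0$ at the other three corners. By (i), $H_A$ is a disjoint union of $4$-cycles. If $C$ is an integer anti-Monge completion, then $\sigmam(C)$ vanishes on the walls by \eqref{eq:box}, so $b_\zeta=\sigmam(C)_{\iota(\zeta)}$ has the required sums by (ii). Conversely, if $B$ exists, then the matrix $Y$ in (iii) is an integer anti-Monge completion of $A$.
\end{proof}

For Theorem~\ref{thm:example}, it is convenient to work with equations and to introduce the inequalities at the end.

\begin{definition}
A \textit{divider} of \textit{side} $m$ and \textit{ratio} $q$, where $q$ is a positive integer, consists of a pattern $S\subseteq[m]^2$, a family of boxes with corners in $S$, called \textit{panels}, and two distinct positions $\alpha,\beta\notin S$, called \textit{terminals}. A \textit{state} is a real $m\times m$ matrix $Y$ that vanishes on $S$ and for which $\sigmam(Y)$ vanishes at every cell of every panel. We require that $y_\alpha=qy_\beta$ in every state, and that there is a \textit{unit state}, meaning a state with $y_\alpha=1$.
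\end{definition}

The condition on a panel says that the contiguous submatrix of $Y$ spanned by its corners is a sum matrix. We call the positions of this submatrix the \textit{span} of the panel.

\begin{lemma}\label{lem:divider}
Let $h\ge2$ and $r=h^h$. There is a divider of ratio $h^r$ whose side and pattern size are $O(r)$, whose terminals lie in different rows and different columns, and which has a unit state with entries $O(r^2)$. The implied constants are absolute.
\end{lemma}
\begin{proof}
Take $k$, $Z$, and $\mathcal E$ from Proposition~\ref{prop:system}. In each row, split the cells of $[2k]^2\setminus Z$ into maximal runs. This gives a family $\mathcal F$ of at most $2k+|Z|\le5k$ boxes. Apply Lemma~\ref{lem:spread} to the boxes of $\mathcal E$ and $\mathcal F$ together with $\{\zeta_{\rm in}\}$ and $\{\zeta_{\rm out}\}$.

Let $\alpha$ and $\beta$ be the lower right corners of $\{\zeta_{\rm in}\}'$ and $\{\zeta_{\rm out}\}'$. Let $S$ consist of all other corners of the new boxes, including the walls. The panels are the walls and the boxes $R'$ with $R\in\mathcal F$. The side and $|S|$ are $O(k)$, and the terminals share no row or column by (i).

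Let $Y$ be a state, and consider the $2k\times2k$ matrix with entries $\sigmam(Y)_{\iota(\zeta)}$. It is supported on $Z$ because of the panels that come from $\mathcal F$. By (ii) and \eqref{eq:box}, it has sum zero on each box of $\mathcal E$, and its entries at $\zeta_{\rm in}$ and $\zeta_{\rm out}$ are $y_\alpha$ and $y_\beta$. Proposition~\ref{prop:system} gives $y_\alpha=h^ry_\beta$.

Now apply (iii) to the matrix $B$ of Proposition~\ref{prop:system}. For the resulting $Y$, the matrix $\sigmam(Y)$ vanishes on the panels. By \eqref{eq:box}, the lower right corner of each new box holds the sum over that box. This sum is $0$ for the corners in $S$ and $1$ for $\alpha$. So $Y$ is a unit state, and its entries have absolute value at most $4\cdot3k\cdot32r$.
\end{proof}

This divider specifies at most two entries in each row. To handle denser patterns, we connect $t^2$ copies in series while increasing the side only by a factor $O(t)$.

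\begin{lemma}\label{lem:chain}
Suppose that a divider has side $m$, ratio $q$, pattern size $s$, terminals in different rows and different columns, and a unit state with entries of absolute value at most $K$. For every $t\ge1$, there is a divider with side $9mt$, ratio $q^{t^2}$, pattern size at most $(s+6)t^2$, and a unit state with entries of absolute value at most $K+2$.
\end{lemma}
\begin{proof}
Add blank rows and columns, at least one on each of the four sides, so that the midpoint of $\alpha$ and $\beta$ becomes the center of the array. This needs at most $2m+1$ rows and $2m+1$ columns in total. Extend the unit state by zeros, and call the result a \textit{tile}. A half-turn of the tile exchanges the positions of its terminals. It also commutes with $\sigmam$, so it carries states to states.

Arrange $t^2$ tiles in a $t\times t$ array, and number them $0,\dots,t^2-1$ along a snake path, so that consecutive tiles are adjacent. Give each odd tile a half-turn. Denote the terminals of tile $e$ by $\alpha_e$ and $\beta_e$. Then $\beta_e$ and $\alpha_{e+1}$ occupy the same place in their tiles, so they share a row or a column. Fill tile $e$ with $q^{-e}$ times its unit state. Both $\beta_e$ and $\alpha_{e+1}$ then hold $q^{-e-1}$.

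Next replace every entry by a constant $3\times3$ block, and call the resulting matrix $X$. Identify row $i$ with row $3i-2$ of $X$, and call such rows \textit{old}. Do the same for columns. This moves the patterns, the terminals, and the corners of the panels. The matrix $X$ is a sum matrix on the span of each stretched panel. Conversely, any matrix with that property restricts, on the old rows and columns, to a sum matrix on the span of each original panel. Hence the stretched tiles still force $y_{\alpha_e}=qy_{\beta_e}$.

We now join tile $e$ to tile $e+1$. Suppose that they are side by side; the vertical case is symmetric. Let $p$ be the old row containing $\beta_e$ and $\alpha_{e+1}$, and let $j<j'$ be the two extreme old columns of the union of these tiles. Add a \textit{joining panel} with corners $\{p,p+2\}\times\{j,j'\}$. Add its corners to the pattern, together with the two positions in row $p+1$ directly below $\beta_e$ and $\alpha_{e+1}$. In any state, rows $p$ and $p+1$ differ by a constant from column $j$ to column $j'$, so $y_{\beta_e}=y_{\alpha_{e+1}}$. Once all consecutive tiles are joined, every state satisfies
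\[ y_{\alpha_0}=q^{t^2}y_{\beta_{t^2-1}}. \]

It remains to find a unit state. Call $\{p+1\}\times\{j,\dots,j'\}$ the $e$th \textit{wire}, and obtain $Y$ from $X$ by subtracting $q^{-e-1}$ along the $e$th wire, for every $e$.

The matrix $X$ is a sum matrix on the span of every panel, since a joining panel spans three equal rows or three equal columns. Moreover, the $e$th wire meets each span in an entire row or column of that span, or not at all. This is clear for its own panel and for the panels of the tiles. The only other joining panels that it could meet are those numbered $e\pm1$. If such a panel is parallel to the wire, then the wire misses its span, because the terminals of the shared tile lie in different rows and columns. If it is perpendicular, then the wire crosses its span completely, because no terminal lies on the border of a tile. So $Y$ is a sum matrix on the span of every panel.

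No wire contains a position whose row and column are both old. Thus $Y$ vanishes on the patterns of the tiles, and $y_{\alpha_0}=1$. The six positions added for a horizontal wire lie in old columns, so they are on no vertical wire. They are also on no other horizontal wire. At the four corners $X$ is zero, by the padding. At the other two positions $X$ equals $q^{-e-1}$, which is the amount subtracted. The same holds for vertical wires, so $Y$ is a unit state.

At most two wires pass through any position, so the entries of $Y$ have absolute value at most $K+2$. There are at most $3t(2m+1)\le9mt$ rows and columns, and we pad to a square of side $9mt$.
\end{proof}

\begin{lemma}\label{lem:force}
Suppose that a divider has side $m$, ratio $q$, pattern $S$, and a unit state with entries of absolute value at most $K\in\Z$. For every $n\ge m$, there is an $n\times n$ integer partial matrix with pattern $S\cup\{\alpha\}$ that has a real anti-Monge completion, and every such completion has the entry $1/q$ at $\beta$. Its specified entries have absolute value at most $4Km^2$.
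\end{lemma}
\begin{proof}
An anti-Monge matrix remains anti-Monge when its last row or column is repeated or deleted, so we may assume that $n=m$. Let $Y$ be the unit state. Let $B$ equal $0$ on the panels and $4K$ on all other cells. Obtain the integer matrix $X$ by subtracting $b^+_\beta$ from every entry of $B^+$, so that $\sigmam(X)=B$ and $x_\beta=0$.

The matrix $\sigmam(X+Y)=B+\sigmam(Y)$ is zero on the panels and nonnegative elsewhere. Let $A$ be the restriction of $X+Y$ to $S\cup\{\alpha\}$. Its entries are integers of absolute value at most $4K(m-1)^2+1$, and $X+Y$ is an anti-Monge completion.

Let $C$ be any anti-Monge completion of $A$. The corners of each panel are specified, so by \eqref{eq:box} the sum of $\sigmam(C)$ over the panel equals that of $\sigmam(X+Y)$, which is zero. Since $\sigmam(C)\ge0$, it vanishes at every cell of the panel. Therefore $C-X$ is a unit state, and $c_\beta=1/q$.
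\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
By Lemmas~\ref{lem:divider}, \ref{lem:chain}, and \ref{lem:force}, there is an absolute constant $c\ge1$ with the following property. Let $h\ge2$, $r=h^h$, $t\ge1$, and $n\ge ctr$. Then some $n\times n$ integer partial matrix with an anti-Monge completion forces the entry $1/q$, where $q=h^{rt^2}$. It has at most $ct^2r$ specified entries, each of size $O(t^2r^4)$.

Put $\kappa=\min\{N,n^2/N\}\ge1$. Let $h\ge2$ be the largest integer with $r=h^h\le4\sqrt\kappa$, and let
\[ t=\left\lfloor\frac1{2c}\sqrt{N/r}\right\rfloor. \]
Since $r\le4\sqrt N$, we have $t\ge1$ once $N_0$ is large enough. Then
\[ ctr\le\tfrac12\sqrt{Nr}\le\sqrt{N\kappa}\le n,\qquad ct^2r<N,\qquad t^2r\ge\frac{N}{16c^2}. \]
The specified entries are $O(Nr^3)=O(N^{5/2})$, which is at most $N^3$ for large $N_0$. By the maximality of $h$,
\[ \log(4\kappa)\le2(h+1)\log(h+1)\le h^4, \]
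so $\lambda\le4\log h$. Hence $\log q=t^2r\log h\ge N\lambda/(64c^2)$, and we take $\gamma=1/(64c^2)$.
\end{proof}

\section{Size of coefficients and denominators}\label{sec:upper}

Let $T_n$ be the $n\times n$ matrix with ones on and below the diagonal and zeros above it. Write $\Delta(n,N)$ for the largest absolute value of a minor of $T_n\otimes T_n$ of order at most $N$, where the empty minor is $1$.

\begin{lemma}\label{lem:cramer}
Both $W(n,N)$ and $D(n,N)$ are at most $\Delta(n,N)$.
\end{lemma}
\begin{proof}
Every $n\times n$ matrix $C$ can be written uniquely as $c_{p,p'}=\sum_{i\le p,\,j\le p'}\mu_{i,j}$, that is, as $(T_n\otimes T_n)\mu$. For $i,j\ge2$ we have $\mu_{i,j}=\sigmam(C)_{i-1,j-1}$. So $\mathcal C_S$ is generated by the restrictions to $S$ of the columns of $T_n\otimes T_n$, together with the negatives of those with $i=1$ or $j=1$.

A facet contains $|S|-1$ linearly independent generators. Their signed maximal minors form a nonzero integer normal vector, which is an integer multiple of $w$. This bounds $W(n,N)$.

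By Carath\'eodory's theorem, an integer point of $\mathcal C_S$ is a nonnegative combination of linearly independent generators. By Cramer's rule, the coefficients lie in $\frac1d\Z$, where $d$ is the absolute value of a nonzero minor of order at most $|S|$. The same combination of the unrestricted signed columns is an anti-Monge completion with entries in $\frac1d\Z$.
\end{proof}

The first step of the next proof is the standard dyadic factorization, which is used in discrepancy theory to bound the factorization norm of these matrices; see \cite{mnt}. The rest removes the scales that do not matter for dense patterns.

\begin{proposition}\label{prop:minors}
If $1\le N\le n^2$, then $\Delta(n,N)\le2^{12N\lambda}$.
\end{proposition}
\begin{proof}
We begin with two estimates.

First, every minor of $T_k\otimes T_k$ of order $s$ has absolute value at most $(\log 2k)^{2s}$. To see this, put $\ell=\log2k$. Each initial segment of $[k]$ is a disjoint union of at most $\ell$ dyadic intervals contained in $[k]$, and each element of $[k]$ lies in at most $\ell$ such intervals. So $T_k$ is a product of two zero-one matrices, the first with at most $\ell$ ones per row and the second with at most $\ell$ ones per column. An $s\times s$ submatrix of $T_k\otimes T_k$ therefore has the form $FG$, where the rows of $F$ and the columns of $G$ have Euclidean norm at most $\ell$. The Cauchy--Binet formula and the inequalities of Cauchy--Schwarz and Hadamard give
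\[ \det(FG)^2\le\det(FF^T)\det(G^TG)\le\ell^{4s}. \]

Second, every minor of $T_g\otimes T_n$ has absolute value at most $2^{gn}$. Indeed, this matrix has determinant $1$, so by Jacobi's identity each of its minors equals, up to sign, a minor of its inverse. Each row of the inverse has at most four nonzero entries, all $\pm1$, and Hadamard's inequality applies.

Suppose that $N\le n$. The row and column indices of a submatrix of order at most $N$ involve at most $2N$ values in each coordinate, and only the order of these values matters. So it is also a submatrix of $T_{2N}\otimes T_{2N}$. The first estimate gives $\Delta(n,N)\le(\log4N)^{2N}=2^{2N\lambda}$.

Now suppose that $N>n$. Let $k=\lceil n^2/N\rceil\le n$ and $g=\lceil n/k\rceil$, so that $2k\le4n^2/N$ and $gn\le2N$. Split $[n]$ into $g$ consecutive intervals of length at most $k$. Write $T_n=U+V$, where $V$ keeps the entries whose two indices lie in the same interval. Then
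\begin{equation}\label{eq:split}
T_n\otimes T_n=V\otimes V+U\otimes T_n+T_n\otimes U-U\otimes U.
\end{equation}
The matrix $V\otimes V$ is a direct sum of submatrices of $T_k\otimes T_k$. Its minors of order at most $N$ therefore have absolute value at most $(\log2k)^{2N}\le2^{2N\lambda}$. An entry of $U$ records only whether one interval comes after another. Since a nonsingular matrix has no zero or repeated rows or columns, every nonsingular submatrix of $U\otimes T_n$, $T_n\otimes U$, or $U\otimes U$ is a submatrix of $T_g\otimes T_n$ up to permutations. Its determinant has absolute value at most $2^{gn}\le4^N$.

By multilinearity and Laplace expansion, the determinant of a sum of four $s\times s$ matrices is a signed sum of at most $16^s$ products, each containing one minor of each summand. Applying this to \eqref{eq:split} gives
\[ \Delta(n,N)\le16^N\cdot2^{2N\lambda}\cdot(4^N)^3\le2^{12N\lambda}. \qedhere \]
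\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Lemma~\ref{lem:cramer} and Proposition~\ref{prop:minors}. For the lower bounds, take $A$, $\beta$, and $q$ from Theorem~\ref{thm:example}. If $A$ has an anti-Monge completion with entries in $\frac1d\Z$, then $q$ divides $d$. Thus $D(n,N)\ge q$.

Let $S$ consist of $\beta$ and the pattern of $A$, so that $|S|\le N$. Let $A_\xi$ be obtained by entering the real number $\xi$ at $\beta$. Then $A_\xi\in\mathcal C_S$ if and only if $\xi=1/q$. On $A_\xi$, each facet inequality takes the form $w_\beta\xi+m\ge0$ with $m\in\Z$. These finitely many inequalities have the single solution $1/q$, so one of them has $w_\beta\ne0$ and is tight there. For that inequality $w_\beta=-qm$, and hence $W(n,N)\ge q$.
\end{proof}

The passage to total positivity uses the known fact that anti-Monge matrices are the logarithmic limits of totally positive matrices \cite{gn}. We include the short argument.

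\begin{proof}[Proof of Corollary~\ref{cor:tp}]
Choose $S$ and a facet inequality $w$ of $\mathcal C_S$ with $\max_s|w_s|=W(n,N)$. For $A\in\R^S$ and $\tau>0$, let $\exp(\tau A)$ denote the entrywise exponential.

If $A\notin\mathcal C_S$, then $\exp(\tau A)$ has no $\mathrm{TP}_2$ completion, since the entrywise logarithm of a $\mathrm{TP}_2$ matrix is anti-Monge. Suppose instead that $A$ is in the interior of $\mathcal C_S$. Subtract a small positive multiple of the matrix $(ij)_{i,j}$, take an anti-Monge completion, and add the multiple back. This gives a completion $C$ of $A$ for which every entry of $\sigmam(C)$ is positive. In the expansion of a minor of $\exp(\tau C)$, undoing an inversion of a permutation strictly increases the exponent, by \eqref{eq:box}. So the diagonal term dominates, and $\exp(\tau C)$ is totally positive for large $\tau$.

Assume that either kind of completability is characterized by the signs of finitely many nonzero polynomials of degree less than $W(n,N)$. The coordinates of $w$ have greatest common divisor $1$, so no nonzero difference of two exponent vectors of these polynomials is parallel to $w$. Hence the facet contains a point $A$ orthogonal to none of these differences. Each polynomial then has one monomial that dominates at $\exp(\tau A')$ as $\tau\to\infty$, and it is the same monomial for all $A'$ near $A$. Choose two such points $A'$, one in the interior of $\mathcal C_S$ and one outside $\mathcal C_S$. For large $\tau$, every polynomial has the same sign at their two exponentials. But one of these has a totally positive completion and the other has no $\mathrm{TP}_2$ completion, a contradiction.
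\end{proof}

We end with two comments. For $\mathrm{TP}_2$ completions, Corollary~\ref{cor:tp} is sharp up to the constant in the exponent. Indeed, the strict facet inequalities exponentiate to a description by binomial inequalities of degree at most $N\cdot W(n,N)$. We have not proved a matching upper bound for totally positive completions.

We have also made no attempt to optimize $\gamma$. It would be interesting to know whether $\log W(N,N)/(N\log\log N)$ converges, and whether the corresponding ratio for $D$ has the same limit.

\end{document}
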